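# Global sliding modes under feedback constraints for unknown positive minimum-phase systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisiacco and Pillonetto characterized when a gain confined to two disjoint intervals can enforce a sliding mode with prescribed dynamics around a nonzero equilibrium of a linear system. Their theorem is local. We make it global, in every dimension, for positive systems that are stable at zero gain. The controller knows neither the system parameters nor the intervals. It reads an output and its derivatives exactly, and revises the sliding surface finitely many times. For irreducible systems with an output of full relative degree, the two conditions of the local theorem remain necessary and sufficient. The number of revisions is then at most logarithmic in the inverse distance between the intervals and the critical gain, uniformly in the initial state. A second controller, for which no such bound is given, handles reducible systems of unknown order and known relative degree. It succeeds exactly when the critical gain separates the intervals and the zeros are stable. We also prove that, from dimension three on, no memoryless rule works for all systems. The results apply to the infected classes of SEAIR and larger epidemic models.

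## I. Introduction

A sliding-mode controller switches its input so as to hold the state on a surface, where the motion is chosen by the designer [2]. When the input is constrained, the surface is usually attractive only near the target. Whether it is reached from far away is a separate question.

Bisiacco and Pillonetto [1] studied the system $\dot x=(F+\gamma gH)x$, in which the controller can only choose which of two disjoint intervals contains the gain $\gamma$. Their main theorem states that a locally attractive sliding hyperplane with arbitrary Hurwitz dynamics exists if and only if $(F,g)$ is controllable and $\det(F+\gamma gH)$ changes sign between the intervals. They proved global convergence for two planar models, SEIR and SAIR, with two constant gains. In their epidemic examples the switching rule contains no model parameter.

Domains of attraction of constrained sliding modes are studied in [4], [5], using a model or known bounds on it. The two-valued funnel controller of [6] needs no model, but it requires sufficiently large input values and gives approximate tracking. Universal controllers [7], [8], including the one for bounded inputs in [9], assume that the value of the input can be assigned. Here that value is unknown and may vary arbitrarily within the selected interval.

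This paper shows that global convergence, prescribed sliding dynamics and independence of the model can be had together, for positive systems that are stable at zero gain.

- Theorem 1 is the global version of the theorem of [1] for irreducible systems of any order. It adds no restriction on the size of the gains or on the sliding polynomial, and it bounds the number of revisions of the hyperplane.
- Theorem 2 drops irreducibility and knowledge of the order. Controllability is replaced by stability of the zeros of the measured output.
- Theorem 3 shows that memory is unavoidable in dimension three and higher.

Several ingredients are borrowed. Adaptation by finitely many corrections goes back to Yakubovich [10]; see also [11]. Our corrections are the center-of-gravity cuts of Levin and Newman [12], analyzed with Grünbaum's inequality [13]. The linear functional used throughout is standard in epidemiology [14]. The dense search in Theorem 2 follows Mårtensson [7] and Fu and Barmish [8].

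The obstacle to using cuts is that Hurwitz polynomials do not form a convex set, so the selected hyperplanes may have unstable sliding dynamics. The key observation is that positivity makes this harmless. Such a hyperplane either produces a new cut or brings the state to the target anyway. This rests on an elementary case of the Pringsheim–Landau principle [15], by which the growth of a nonnegative function is governed by a real exponent.

Section II presents a motivating example. Section III states the results and applies them to epidemic models. Section IV concludes, and the proofs are in the Appendix.

## II. A motivating example: an epidemic with unknown parameters

The exposed, asymptomatic and infected classes of the SEAIR model satisfy
$$
\dot E=\gamma(A+I)-\epsilon E,\qquad 
\dot A=\epsilon E-(\epsilon_1+\epsilon_2)A,\qquad 
\dot I=\epsilon_1A-\delta I. \tag{1}
$$
The gain $\gamma=\beta S$ is the contact rate times the susceptible fraction. It lies in one interval during lockdowns and in a higher interval otherwise. To bring $I$ to a level $y_0$, the rule of [1] imposes a lockdown when
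$$
\ddot I+\Delta_1\dot I+\Delta_0(I-y_0)>0. \tag{2}
$$
This works near the target if $\gamma_0=\delta(\epsilon_1+\epsilon_2)/(\delta+\epsilon_1)$ lies between the intervals. By Theorem 3, neither (2) nor any other fixed rule in $(I,\dot I,\ddot I)$ works globally for all parameter values.

On the other hand,
$$
\frac{d}{dt}\Big(E+A+\frac{\gamma_0}{\delta}I\Big)=(\gamma-\gamma_0)(A+I).
$$
So some combination of $I,\dot I,\ddot I$ falls during every lockdown and rises during every free period. Its coefficients are unknown. However, whenever the combination in use moves the wrong way, we learn a linear inequality that the unknown coefficients satisfy and ours violate. The first controller below collects these inequalities.

## III. Results

### A. Setting

Consider
$$
\dot x=(F+\gamma(t)gH)x,\qquad y=Cx,\qquad x\in\mathbb R^n,\quad n\ge2, \tag{3}
$$
with intervals $I_1=[\underline\gamma,a]$ and $I_2=[b,\overline\gamma]$, where $a<b$. Either interval may be a single point. We write $|\cdot|$ for the maximum norm.

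We call the plant *positive* if

- $F$ is Hurwitz and Metzler (its off-diagonal entries are nonnegative);
- $g\ge0$, $H\ge0$, $\underline\gamma\ge0$ and $HF^{-1}g\ne0$.

We call it *irreducible* if $F+\underline\gamma gH$ is an irreducible matrix. For a positive plant put
$$
w=-HF^{-1}\ge0,\qquad \gamma_0=\frac1{wg},\qquad \mu=\min(\gamma_0-a,\ b-\gamma_0).
$$
Since $\det(F+\gamma gH)=(1-\gamma/\gamma_0)\det F$, the determinant condition of [1],
$$
\det(F+agH)\,\det(F+bgH)<0, \tag{4}
$$
is equivalent to $\mu>0$.

An output has *relative degree* $r$ if $CF^ig=0$ for $i<r-1$ and $\kappa:=CF^{r-1}g>0$. The sign of $\kappa$ is part of this convention. Given a target $y_0>0$, the controller measures
$$
Y=(Y_0,\dots,Y_{r-1})^T=(y-y_0,\ \dot y,\ \dots,\ y^{(r-1)})^T .
$$
We identify a polynomial $c(s)=\sum_{i<r}c_is^i$ with its row of coefficients, so that $cY=c(d/dt)(y-y_0)$.

The *relay on a signal* $\sigma$ is the rule
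$$
\gamma\in I_1\ \text{ if }\sigma>0,\qquad 
\gamma\in I_2\ \text{ if }\sigma<0,\qquad 
\gamma\in[\underline\gamma,\overline\gamma]\ \text{ if }\sigma=0. \tag{5}
$$
A solution is any trajectory generated by a measurable gain that obeys (5) almost everywhere. The last case in (5) accounts for sliding. For the switching functions below, (5) defines an upper semicontinuous inclusion with compact convex values and linear growth, so solutions exist for all $t\ge0$ [3].

Fix a monic Hurwitz polynomial $\Delta$ of degree $r-1$. For $r=n$ and a positive plant, the law of [1] is the relay on $\Delta Y$. Our controllers start with that relay and may revise the switching function.

We say that a controller *regulates the plant globally* if there is a point $x_{eq}$ with $Cx_{eq}=y_0$ such that:

- **(R1)** Along every solution with $x(0)\ge0$ and $wx(0)>0$ there are finitely many revisions, and the last switching function is $\Delta Y$. Moreover, $\Delta Y=0$ from some finite time on, and $x(t)\to x_{eq}$.
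- **(R2)** Solutions that start close enough to $x_{eq}$ undergo no revision, and $x_{eq}$ is asymptotically stable under the relay on $\Delta Y$.

No further nonnegative initial state could be included in (R1). If $x(0)\ge0$ and $wx(0)=0$, then $x(t)\to0$ for every gain (Lemma 4). For an irreducible plant, (R1) covers every nonzero $x(0)\ge0$.

### B. Global sliding-mode convergence theorem

Let $r=n$ and $\mathcal S=\{c\in\mathbb R^n: c\ge0,\ \sum_i c_i=1\}$. Volumes are $(n-1)$-dimensional.

A polynomial is *eligible* if its $n$ coefficients are positive and it has no root on the imaginary axis. It need not be Hurwitz. Eligible polynomials are dense in $\mathcal S$: take $c$ with positive coefficients, replace $c(s)$ by $c(s+\tau)$ for a small $\tau>0$, and normalize.

A *center* of a polytope $\mathcal P\subset\mathcal S$ of positive volume is an eligible $c\in\mathcal P$ such that
$$
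\operatorname{vol}\{c'\in\mathcal P: c'd\le0\}\le\tfrac23\operatorname{vol}\mathcal P
\qquad\text{for every } d\in\mathbb R^n\text{ with }cd>0. \tag{6}
$$
Centers exist. By Grünbaum's inequality [13], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume. Hence every eligible point close enough to the centroid is a center.

**Controller A** applies the relay on $\sigma=cY$ and reviews $c$ at the times $k=1,2,\dots$ The period $[k-1,k]$ is *faulty* if $|\sigma|$ fails to be nonincreasing on it. A faulty period contains times $t_1<t_2$ with $\sigma\neq0$ on $(t_1,t_2]$ and $|\sigma(t_2)|>|\sigma(t_1)|$. Choose such a pair and put
$$
d=\operatorname{sign}\sigma(t_2)\,\big(Y(t_2)-Y(t_1)\big),\qquad\text{so that } cd>0. \tag{7}
$$
The controller stores a polytope $\mathcal P$ and a counter $j$, initially $\mathcal S$ and $0$. It has two phases and starts in the first.

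1. *Trial.* Use $c=\Delta$. After a faulty period, increase $j$ by one and pass to learning.
2. *Learning.* Use a center $c$ of $\mathcal P$. After a faulty period, replace $\mathcal P$ by $\{c'\in\mathcal P:c'd\le0\}$ and choose a new center. After a period that is not faulty, pass to a trial if $|Y(k)|\le2^{-j}y_0$, and otherwise keep $c$.

If $\mathcal P$ ever has zero volume, use $\Delta$ from then on. This does not happen under the conditions of the theorem. The controller depends only on $\Delta$ and $y_0$.

**Theorem 1.** *Let the plant (3) be positive and irreducible. Let $\Delta$ be any monic Hurwitz polynomial of degree $n-1$, and let $y_0>0$.*

***Then*** *there is an output of relative degree $n$ with which Controller A regulates the plant globally*

***if and only if***

- *$(F,g)$ is controllable;*
- *the determinant condition (4) holds.*

*In that case every output of relative degree $n$ has this property. Along every solution with $x(0)\ge0$, $x(0)\neq0$, the number of revisions is at most*
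$$
2n\,\big\lceil\log_2(1+M/\mu)\big\rceil . \tag{8}
$$
*The constant $M$ depends only on $F,g,H,C,\Delta,\underline\gamma,\overline\gamma$.*

The proof of (R2) uses $Hx_{eq}>0$ but not positivity of the plant. So, up to this sign convention, Controller A also retains the local conclusion of [1] for all the systems treated there.

### C. Systems of unknown order

Now only the relative degree $r\ge1$ is known. The zeros of the plant are the roots of
$$
Z(s)=C\operatorname{adj}(s-F)\,g,
$$
a polynomial of degree $n-r$ with leading coefficient $\kappa$. A positive constant counts as Hurwitz.

A *candidate* is a pair $(c,\phi)$ with $c\in\mathbb Q^r$, $\phi(t)=he^{Qt}p$ and $c_0+\int_0^\infty\phi>0$. Here $h,Q,p$ have rational entries and arbitrary compatible sizes, and $Q$ is Hurwitz. Fix a sequence $(c^j,\phi^j)_{j\ge2}$ in which every candidate occurs infinitely often.

**Controller B** monitors the length of the measured curve,
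$$
L(t)=y_0+|Y(0)|+\int_0^t|\dot Y| .
$$
Stage $j\ge1$ is the time interval on which $j!\le L(t)/L(0)<(j+1)!$. Let $t_j$ be its initial time. Stage 1 uses the relay on $\Delta Y$. Stage $j\ge2$ begins with the relay on
$$
\sigma(t)=c^jY(t)+\int_{t_j}^t\phi^j(t-\tau)Y_0(\tau)\,d\tau . \tag{9}
$$
Once $|Y|\le y_0/j$ has held for $j^2$ consecutive time units of the stage, the relay on $\Delta Y$ is used for the rest of the stage.

The gain is bounded, so $L$ is finite on bounded time intervals and the stages cannot accumulate. This controller also depends only on $\Delta$ and $y_0$.

**Theorem 2.** *Let the plant (3) be positive, of any order $n\ge r$, with an output of relative degree $r$. Let $\Delta$ be any monic Hurwitz polynomial of degree $r-1$, and let $y_0>0$.*

***Then*** *Controller B regulates the plant globally*

***if and only if***

- *$Z$ is Hurwitz;*
- *the determinant condition (4) holds.*

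For $r=n$ the first condition is automatic. Thus the equivalence in Theorem 1 extends to reducible positive plants if Controller B is used, though without the bound (8).

### D. Memory is necessary

**Theorem 3.** *Let $n\ge3$ and $y_0>0$, and let $\sigma:\mathbb R^n\to\mathbb R$ be continuous. There is an irreducible positive plant of order $n$, with an output of relative degree $n$ and gains $I_1=\{a\}$, $I_2=\{b\}$ satisfying (4), for which the relay on $\sigma(Y)$ has a solution that starts at a strictly positive state and does not converge to the equilibrium with $y=y_0$. For $n=3$ the plant can be taken of the form (1).*

Continuity of $\sigma$ is no restriction if sliding is allowed on all boundaries. Given any partition of $\mathbb R^n$ into two nonempty sets, the difference of the distances to them is continuous and vanishes exactly on their common boundary.

### E. Applications to epidemic control

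As in [1], the gain $\gamma=\beta S$ absorbs the nonlinearity. The convergence statements assume that it keeps to fixed intervals. In a closed population this ends once the susceptibles are sufficiently depleted. The bound (8) holds up to that time, because the controller is causal.

*1) SEIR and SAIR.* With $y=I$ and $\underline\gamma>0$, Theorem 1 applies with $n=2$. It allows the gain to vary arbitrarily within each interval, whereas the global proof in [1] uses two constant values.

*2) SEAIR.* The output $I$ of (1) has relative degree three, and the plant is irreducible when $\underline\gamma>0$. Every quadratic with positive coefficients is eligible. So Controller A stores a polygon and may use its centroid $(c_0,c_1,c_2)$:
$$
\text{Lockdown}\iff c_2\ddot I+c_1\dot I+c_0(I-y_0)>0 .
$$
If $a<\gamma_0<b$, it settles on (2) after at most $6\lceil\log_2(1+M/\mu)\rceil$ revisions. The state converges from every nonzero nonnegative initial condition.

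*3) Hospital occupancy and hidden classes.* Consider a positive plant in which new infections enter one class and the transitions between classes have no cycles. Suppose that exactly one path, made of $r$ classes, leads from the entry class to the measured class. Then
$$
Z(s)=\kappa\prod_{i\text{ off the path}}(s-F_{ii}),
$$
which is Hurwitz. By Theorem 2, one controller regulates all such models that satisfy (4), however many other classes they have. The measured class need not be infectious, so it may count intensive-care patients. Complete lockdowns, with $\underline\gamma=0$, are allowed.

## IV. Conclusions

For positive plants as defined here, the conditions of [1] for a local sliding mode also give global convergence, and the controller need not know the parameters or the gain intervals. The price is a finite number of revisions of the surface. From dimension three on, no fixed surface serves all plants.

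The analysis assumes exact derivatives and ideal switching, and it gives no bound on the transient peak. Controller B establishes existence and is not meant to be efficient. We do not claim that (8) is optimal, and we do not address the conjecture of [1] on fixed sliding lines in the plane.

## V. Appendix

### A. Preliminary lemmas

Put $F_0=F+\gamma_0gH$, $\bar x=-F^{-1}g\ge0$ and $v=(\gamma-\gamma_0)Hx$. Then $wF_0=0$, $F_0\bar x=0$ and
$$
\dot x=F_0x+gv,\qquad \frac d{dt}(\gamma_0wx)=v. \tag{10}
$$

**Lemma 4.** *Let the plant be positive, let $x(0)\ge0$, and let the gain take values in $[\underline\gamma,\overline\gamma]$.*

1. *The state stays nonnegative. If $wx(0)>0$, then $wx(t)>0$ for all $t$. If $wx(0)=0$, then $Hx\equiv0$ and $x(t)\to0$.*
2. *$H\bar x>0$, $w\bar x>0$, and $\det(s-F_0)=s\,q(s)$ with $q$ Hurwitz.*
3. *If $x(t)$ converges, its limit is a nonnegative multiple of $\bar x$.*
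4. *If the plant is irreducible, then $x_i(t)\ge\nu|x(t)|$ for all $i$ and all $t\ge1$, where $\nu>0$ depends only on $F,g,H,\underline\gamma,\overline\gamma$.*

*Proof.* 1) Choose $\alpha$ with $F+\alpha\,\mathrm{Id}\ge0$. Comparison for Metzler systems gives $x(t)\ge e^{Ft}x(0)\ge e^{-\alpha t}x(0)$. Also $wx(0)=\int_0^\infty He^{Ft}x(0)\,dt$. If this vanishes, so does the integrand, and $x(t)=e^{Ft}x(0)$ for every gain.

2) The function $k(t)=\gamma_0He^{Ft}g$ is a probability density on $[0,\infty)$. We have $\gamma_0H\bar x=1$ and $\gamma_0w\bar x=\int_0^\infty tk(t)\,dt>0$. For $\operatorname{Re}s\ge0$,
$$
\det(s-F_0)=\det(s-F)\Big(1-\int_0^\infty e^{-st}k(t)\,dt\Big).
$$
The integral has modulus less than one unless $s=0$, and its derivative at $0$ is nonzero.

3) Average (3) over $[t,t+1]$ and let $t\to\infty$. The limit satisfies $Fx_\infty+\gamma gHx_\infty=0$ for some $\gamma\ge0$, so $x_\infty=\gamma(Hx_\infty)\bar x$.

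4) We have $e^{F+\underline\gamma gH}x(t-1)\le x(t)\le e^{F+\overline\gamma gH}x(t-1)$, and the first matrix has strictly positive entries. $\square$

For the rest of this subsection assume that (4) holds and that $Z$ is Hurwitz. Then $C\bar x=Z(0)/\det(-F)>0$. Define
$$
x_{eq}=\frac{y_0}{C\bar x}\,\bar x,\qquad z=x-x_{eq}.
$$
We have $\dot z=F_0z+gv$ and $Y_i=CF_0^iz$ for $i<r$. The standard normal form [16] provides linear coordinates $(Y,\zeta)$ for $z$ in which
$$
\dot\zeta=Q_*\zeta+p_*Y_0,\qquad \kappa\det(s-Q_*)=Z(s). \tag{11}
$$
When $r=n$, the variable $\zeta$ is absent. Under the relay on any $\sigma$, and wherever $Hx\ge0$,
$$
v\operatorname{sign}\sigma=-|v|\le-\mu Hx\qquad\text{if }\sigma\ne0. \tag{12}
$$

The next lemma is a quantitative form of the local argument of [1].

**Lemma 5.** *There is $M_1$, depending only on $F,g,H,C,\Delta$, with the following property. Suppose that $|z(t_0)|\le\min(1,\mu)\,y_0/M_1$ and that the relay on $\sigma=\Delta Y$ is used from $t_0$ on. Then $|\sigma|$ is nonincreasing and vanishes after a finite time, $z\to0$, and $\int_{t_0}^\infty|\dot z|\le M_1|z(t_0)|$.*

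*Proof.* Let $\xi=(Y_0,\dots,Y_{r-2},\zeta)$. The pair $(\xi,\sigma)$ is a system of linear coordinates for $z$, and
$$
\dot\xi=N\xi+m\sigma,\qquad \dot\sigma=\ell z+\kappa v
$$
for fixed $N,m,\ell$. The characteristic polynomial of $N$ is $\Delta Z/\kappa$, so $N$ is Hurwitz.

Put $\theta=\kappa\mu Hx_{eq}/4$. Since $Hx_{eq}$ is a fixed positive multiple of $y_0$, there is a ball about $z=0$, of radius proportional to $\min(1,\mu)y_0$, on which $Hx\ge Hx_{eq}/2$ and $|\ell z|\le\theta$. In this ball (12) gives $\frac d{dt}|\sigma|\le-\theta$ wherever $\sigma\ne0$.

While $z$ stays in the ball, $|\sigma|$ is therefore nonincreasing. Stability of $N$ then bounds $|z(t)|$ by a fixed multiple of $|z(t_0)|$. So for large $M_1$ the solution never leaves the ball.

It follows that $\sigma$ vanishes within time $|\sigma(t_0)|/\theta$, which is bounded by a constant. Hence $\int|\dot\sigma|$ and $\int|\sigma|$ are at most fixed multiples of $|z(t_0)|$. By stability of $N$, the same holds for $\int|\xi|$ and $\int|\dot\xi|$, and $\xi\to0$. $\square$

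The last lemma is the reason why Controller A may use polynomials that are not Hurwitz.

**Lemma 6.** *Let the plant be irreducible, let $r=n$, and let $x(0)\ge0$, $x(0)\ne0$. Suppose that the relay on $\sigma=cY$ is used on $[t_0,\infty)$, that $c$ is eligible, and that $|\sigma|$ is nonincreasing there. Then $\sigma=0$ from some finite time on, and $x\to x_{eq}$.*

*Proof.* We first show that $x$ is bounded. The function $Y_0$ solves $c(d/dt)Y_0=\sigma$, and $\sigma$ is bounded. Since $c$ has no imaginary root, this equation has a particular solution that is bounded on $[t_0,\infty)$ together with its first $n-1$ derivatives. The state is an affine function of $Y$. Therefore
$$
x(t)=O(1)+\sum_\lambda e^{\lambda t}P_\lambda(t),
$$
where the $P_\lambda$ are vector polynomials and $\lambda$ runs over the roots of $c$ with positive real part. None of these roots is real, because the coefficients of $c$ are positive.

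Suppose the sum is not identically zero, and let $t^ke^{\alpha t}$ be its leading order. Then
$$
t^{-k}e^{-\alpha t}x(t)=f(t)+o(1),
$$
where $f$ is a nonzero real vector trigonometric polynomial with no constant term. Each component $f_i$ has time average zero. Since $x\ge0$, the negative part of $f_i$ tends to zero. So $|f_i|$ has average zero, and so does $f_i^2$, because $f_i$ is bounded. But the average of $f_i^2$ is the sum of the squared moduli of its coefficients. Thus $f=0$, a contradiction. Hence $x$ is bounded.

Suppose next that $\sigma$ never vanishes, so that it has constant sign. Boundedness of $wx$, with (10) and (12), gives $\int_{t_0}^\infty Hx<\infty$. By Lemma 4(4), $x\to0$ along a sequence of times.

- If $\sigma>0$, this is impossible, because $\sigma\to-c_0y_0<0$ along that sequence.
- If $\sigma<0$, it is also impossible, because $wx$ is nondecreasing and is positive by Lemma 4(1) and (4).

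So $\sigma$ vanishes at some time, and at all later times because $|\sigma|$ is nonincreasing. From then on $Y_0$ is a bounded solution of $c(d/dt)Y_0=0$. It contains only stable modes, so $Y\to0$. $\square$

### B. Proof of Theorem 1

Steps 1–4 prove sufficiency and the bound (8). Step 5 proves necessity.

**Step 1 [A polynomial that always moves the right way].** By controllability, the equation $C[g,Fg,\dots,F^{n-1}g]=(0,\dots,0,1)$ has a solution. So an output of relative degree $n$ exists. Fix any such output. Then $Z=\kappa$, and the lemmas above apply.

By the Cayley–Hamilton theorem, $Cq(F_0)F_0=0$. Zero is a simple eigenvalue of $F_0$, so $Cq(F_0)$ is a multiple of $w$. Since $Cq(F_0)g=\kappa$, it equals $\kappa\gamma_0w$. Consequently
$$
qY=\kappa\gamma_0wz,\qquad q\dot Y=\kappa v. \tag{13}
$$
The polynomial $q$ is monic and Hurwitz, so its coefficients are positive. Thus $c_*=q/q(1)$ belongs to $\mathcal S$.

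**Step 2 [The number of cuts].** The first period is a trial, so every cut uses only times $t\ge1$. By Lemma 4(4), at those times $|\dot Y|\le M_2\kappa Hx$, where $M_2$ depends only on $F,g,H,C,\underline\gamma,\overline\gamma$.

For the vector $d$ in (7), relations (12) and (13) give
$$
qd\le-\kappa\mu\int_{t_1}^{t_2}Hx\,dt\le-\frac{\mu}{M_2}|d| .
$$
So $c_*d\le-\rho|d|$ with $\rho=\mu/(M_2q(1))$. Every $c'\in\mathcal S$ satisfies $c'd\le|d|$. Hence no cut removes any point of the simplex
$$
\Big\{\frac{c_*+\rho c'}{1+\rho}: c'\in\mathcal S\Big\}\subset\mathcal S,
$$
whose volume is $(1+1/\rho)^{-(n-1)}\operatorname{vol}\mathcal S$.

In particular, $\mathcal P$ always has positive volume. By (6) and (7), each cut multiplies that volume by at most $2/3$. The number of cuts is therefore at most
$$
\frac{(n-1)\log_2(1+1/\rho)}{\log_2(3/2)}\le2(n-1)\log_2(1+1/\rho).
$$

**Step 3 [The number of trials].** A trial with counter $j\ge1$ starts with $|Y|\le2^{-j}y_0$. The norms $|Y|$ and $|z|$ are equivalent, and $\mu\le\gamma_0$. By Lemma 5 we can therefore choose $M\ge M_2q(1)$, with the stated dependence, so that a trial with counter
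$$
\Lambda=\lceil\log_2(1+M/\mu)\rceil
$$
has no faulty period.

Hence at most $\Lambda$ trials fail. Each failure accounts for at most two revisions, one to leave $\Delta$ and one to return to it. Together with the cuts this gives at most $2\Lambda+2(n-1)\Lambda=2n\Lambda$ revisions, which is (8).

**Step 4 [Convergence].** By Steps 2 and 3, the controller eventually remains in one phase, with one eligible polynomial and no faulty period. Lemma 6 gives sliding in finite time and $x\to x_{eq}$.

The final phase cannot be a learning phase, because $Y\to0$ would start a trial. So the final polynomial is $\Delta$, which proves (R1). Lemma 5 proves (R2).

**Step 5 [Necessity].** If an output of relative degree $n$ exists, the matrix $(CF^{i+k}g)_{0\le i,k<n}$ is antitriangular with $\kappa$ on its antidiagonal. It is invertible and has the controllability matrix as a factor. So $(F,g)$ is controllable.

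If (R1) holds, Lemma 4(3) shows that $x_{eq}$ is a positive multiple of $\bar x$. Thus $wx_{eq}>0$. From every initial state there is a closed-loop solution with gain in $[a,b]$, obtained by replacing $I_1,I_2$ with $\{a\},\{b\}$.

- If $\gamma_0\le a$, then $wx$ is nondecreasing along it, and convergence from $2x_{eq}$ fails.
- If $\gamma_0\ge b$, then $wx$ is nonincreasing along it, and convergence from $x_{eq}/2$ fails.

Hence (4) holds. $\square$

### C. Proof of Theorem 2

In Steps 1–3 assume the two conditions, and fix a solution with $x(0)\ge0$ and $wx(0)>0$. We write $\operatorname{Var}f$ for $\int|\dot f|$ over the interval under discussion.

**Step 1 [Finite length implies convergence].** Suppose that $L$ is bounded and that one switching function is used from some time on. It has the form (9) for a pair $(c,\phi)$, possibly $(\Delta,0)$.

Then $Y$ converges, and so does $\zeta$ by (11). By Lemma 4(3), $x\to\lambda x_{eq}$ for some $\lambda\ge0$. Therefore
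$$
\sigma\to\Big(c_0+\int_0^\infty\phi\Big)(\lambda-1)y_0 ,
$$
and the first factor is positive.

If $\lambda>0$ and $\lambda\ne1$, then $\sigma$ eventually has constant sign and $Hx$ has a positive limit. By (10) and (12), $wx$ diverges, a contradiction. If $\lambda=0$, then eventually $\sigma<0$, so $wx$ is positive and nondecreasing. This contradicts $x\to0$. Hence $x\to x_{eq}$.

**Step 2 [A candidate that generates little length].** Let $V=\gamma_0wz$, so that $\dot V=v$. In the coordinates (11) write $V=\hat cY+\hat h\zeta$, and put $\hat\phi(t)=\hat he^{Q_*t}p_*$. Evaluating $V$ at the stationary state $z=x_{eq}$ gives
$$
\Big(\hat c_0+\int_0^\infty\hat\phi\Big)y_0=\gamma_0wx_{eq}>0 .
$$
Approximate $\hat c,\hat h,Q_*,p_*$ by rational data, taking $\phi=0$ if $r=n$. This yields candidates $(c,\phi)$ for which
$$
\eta:=\sum_i|c_i-\hat c_i|+\int_0^\infty|\phi-\hat\phi|
$$
is arbitrarily small.

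Suppose that such a candidate, with $\eta\le1$, is used on $[t_j,T]$. Below, $K_1,K_2,K_3$ depend only on the plant. The difference $\psi=\sigma-V$ equals
$$
\psi(t)=(c-\hat c)Y(t)+\int_{t_j}^t(\phi-\hat\phi)(t-\tau)Y_0(\tau)\,d\tau-\hat he^{Q_*(t-t_j)}\zeta(t_j).
$$
The derivative of the integral is $(\phi-\hat\phi)(t-t_j)Y_0(t_j)$ plus the convolution of $\phi-\hat\phi$ with $\dot Y_0$. It follows that
$$
|\sigma(t_j)|+\operatorname{Var}\psi\le K_1|z(t_j)|+\eta\operatorname{Var}Y. \tag{14}
$$

Since $\dot\sigma=v+\dot\psi$, we have almost everywhere
$$
\frac d{dt}|\sigma|+|v|\le|\dot\psi|. \tag{15}
$$
Where $\sigma\ne0$, this follows from (12). Almost everywhere on $\{\sigma=0\}$ we have $\dot\sigma=0$, and so $|v|=|\dot\psi|$ there.

By Lemma 4(2), $F_0e^{F_0t}$ decays exponentially. Differentiating the variation-of-constants formula for $\dot z=F_0z+gv$ therefore gives
$$
\operatorname{Var}Y\le K_2\Big(|z(t_j)|+\int_{t_j}^T|v|\Big). \tag{16}
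$$
Integrate (15), and insert the result and (14) into (16):
$$
\operatorname{Var}Y\le K_2(1+K_1)|z(t_j)|+K_2\eta\operatorname{Var}Y .
$$
Fix a candidate with $\eta\le1$ and $K_2\eta\le1/2$, and call it *good*. Whenever it is used,
$$
\operatorname{Var}Y\le K_3|z(t_j)|,\qquad\text{independently of }T. \tag{17}
$$

**Step 3 [There are finitely many stages].** We have $|Y|\le L$, and $L\ge y_0$ is nondecreasing. By (11), $|z(t)|\le K_4L(t)$ for all $t$. From here on, constants may depend on $x(0)$ and $y_0$, but not on $j$.

Suppose that infinitely many stages occur. Consider a stage with large index $j$ that uses the good candidate. By (17), its first part adds at most $K_3K_4L(t_j)$ to $L$.

If the stage passes to $\Delta Y$ at a time $t'$, then $|Y|\le y_0/j$ on $[t'-j^2,t']$. By (11), for some $\alpha>0$,
$$
|z(t')|\le K_5\Big(\frac1j+(j+1)!\,e^{-\alpha j^2}\Big).
$$
The right side tends to zero as $j\to\infty$. So for large $j$ Lemma 5 applies, and the second part of the stage adds at most $L(t_j)$ to $L$.

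Throughout the stage we thus have $L\le(2+K_3K_4)L(t_j)$. For large $j$ this bound is less than $(j+1)L(t_j)$, so the stage never ends. This is a contradiction.

Hence there is a last stage, and $L$ is bounded. By Step 1, $x\to x_{eq}$. In particular $Y\to0$, so the last stage ends up using $\Delta Y$. Lemma 5 then gives sliding in finite time, which proves (R1).

If $z(0)$ is small enough, Lemma 5 also gives $\int_0^\infty|\dot Y|<y_0$. Stage 1 then never ends, and (R2) follows.

**Step 4 [Necessity].** Condition (4) follows as in Step 5 of the previous proof. So does the fact that $x_{eq}$ is a positive multiple of $\bar x$.

The coordinates (11) exist whether or not $Z$ is Hurwitz. Each motion with $Y\equiv0$ and $\dot\zeta=Q_*\zeta$ is generated by an input $v$ that is linear in $\zeta$. Near $x_{eq}$, the corresponding gain $\gamma_0+v/(Hx)$ lies in $[a,b]$. These motions are therefore solutions of the relay on $\Delta Y$ while they remain near $x_{eq}$. By (R2), $Q_*$ is Hurwitz, and so is $Z$. $\square$

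### D. Proof of Theorem 3

By scaling the state, assume $y_0=1$. As a base plant take the chain
$$
\dot x_1=-x_1+\gamma x_n,\qquad \dot x_i=x_{i-1}-i\,x_i\quad(2\le i\le n),\qquad y=x_n .
$$
For $n=3$ one may instead take (1) with $\epsilon=\epsilon_1=\epsilon_2=1$, $\delta=3$ and $y=I$. Both plants are irreducible for positive gains, and
$$
\prod_{i=1}^n\Big(\frac d{dt}+i\Big)y=\gamma\,(h_0y+h_1\dot y), \tag{18}
$$
with $(h_0,h_1)=(1,0)$ and $(4,1)$ respectively.

Multiply $F$ and both gains by $\vartheta>0$, and rescale time. This restores the base plant and replaces the switching function by
$$
\sigma_\vartheta=\sigma\big(y-1,\vartheta\dot y,\dots,\vartheta^{n-1}y^{(n-1)}\big).
$$
As $\vartheta\to0$, it converges locally uniformly to $\sigma_0(y)=\sigma(y-1,0,\dots,0)$. It suffices to find $\vartheta$ and gains $0<a<\gamma_0<b$ for which the relay on $\sigma_\vartheta$ fails on the base plant.

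**Step 1 [Reduction to a threshold rule].** If $\sigma_0(\lambda)=0$ for some positive $\lambda\ne1$, then $\lambda x_{eq}$ is a constant solution and we are done. So assume that $\sigma_0$ has constant nonzero sign on each of $(0,1)$ and $(1,\infty)$.

Suppose that $\sigma_0<0$ on $(1,\infty)$, and fix any $0<a<\gamma_0<b$. A solution starting on the ray through $x_{eq}$ can be extended backwards as a constant trajectory of (3). By Lemma 4(4) it stays in the cone $\{x: x_i\ge\nu|x|\text{ for all }i\}$.

For large $R>wx_{eq}$, the section $wx=R$ of this cone is compact and lies in $\{y>1\}$. For small $\vartheta$ we have $\sigma_\vartheta<0$ near it, so $wx$ cannot cross the level $R$ downwards. A solution starting on the ray above that level does not converge to $x_{eq}$.

If $\sigma_0>0$ on $(0,1)$, the same argument applies with a small level that cannot be crossed upwards. It remains to treat the case
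$$
\operatorname{sign}\sigma_0(y)=\operatorname{sign}(y-1)\qquad\text{for }y>0 .
$$

**Step 2 [The threshold rule oscillates].** Use the gain $b=\tau^{1-n}$ when $y<1$ and the gain $0$ when $y>1$, where $\tau$ is small. Let $\Sigma$ be the compact set of states with
$$
y=1,\qquad |y^{(i)}-(-1)^i|\le\tfrac12\quad(1\le i<n).
$$
All limits in this step are uniform over initial states in $\Sigma$.

A solution from $\Sigma$ enters $\{y<1\}$. Write $y(t)=1+\tau f(t/\tau)$. As $\tau\to0$, equation (18) and its initial data tend to
$$
f^{(n)}=h_0+h_1f',\qquad f(0)=0,\qquad f'(0)\in[-\tfrac32,-\tfrac12],\qquad f^{(i)}(0)=0\quad(2\le i<n).
$$
Since $h_0+h_1f'(0)>0$, the derivatives $f'',\dots,f^{(n)}$ are positive at all positive times. So $f$ has exactly one positive zero, and $f'>0$ there.

For small $\tau$, the solution therefore returns to $y=1$ with each $y^{(i)}$, $1\le i<n$, positive and of exact order $\tau^{1-i}$. Let $B$ be the value of $y^{(n-1)}$ at this return. Because $n\ge3$,
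$$
B\to\infty,\qquad B^{-1}(y,\dot y,\dots,y^{(n-1)})\to(0,\dots,0,1).
$$

Reset time to zero at the return. With zero gain, (18) gives $y(t)=Be^{-t}P(e^{-t})$, where $P$ is a polynomial of degree at most $n-1$. Its coefficients converge to those of $(1-u)^{n-1}/(n-1)!$.

On a fixed short interval $[0,t_0]$ we thus have $y^{(n-1)}>0$. All lower derivatives start positive, so $y$ increases there. On every fixed interval $[t_0,T]$, $y\to\infty$ uniformly. Hence the time of the next return to $y=1$ tends to infinity, and at that time $y^{(i)}=y^{(i)}/y\to(-1)^i$.

Fix $\tau$ so small that $b>\gamma_0$, that $y$ stays positive, and that this return occurs after a time greater than $2$ at a point in the relative interior of $\Sigma$. All the crossings of $y=1$ are transversal.

**Step 3 [The oscillation persists].** Take $a=\vartheta$. We claim that, for small $\vartheta$, every solution of the relay on $\sigma_\vartheta$ that starts in $\Sigma$ lies in $\Sigma$ again at some time $t\ge1$.

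Otherwise, take counterexamples with $\vartheta\to0$. Along a subsequence the states converge uniformly on bounded time intervals, and the gains converge weakly-$*$. The limit solves (3) with a gain in $[0,b]$ that equals $b$ where $0<y<1$ and equals $0$ where $y>1$.

The derivative $\dot y$ is a continuous function of the state, and it is nonzero at the crossings found in Step 2. So the limit coincides with the solution of Step 2 up to and slightly beyond its return to $\Sigma$. It crosses the relative interior of $\Sigma$ transversally. The approximating solutions must then meet $\Sigma$ at nearby times, a contradiction. This proves the claim.

The center of $\Sigma$ corresponds to the free motion $y=e^{-t}$. It is the eigenvector of $F$ for the eigenvalue $-1$, and it is strictly positive in both base plants. By the claim, a solution starting there visits $\Sigma$ at arbitrarily large times. Since $\Sigma$ is compact and does not contain $x_{eq}$, this solution does not converge to $x_{eq}$. $\square$
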